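# Recommender regret with a frozen value function: a phase transition in regularised tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularised Monte Carlo tree search is usually run on top of a trained value network. Such a network repeats its error whenever a state is revisited, so guarantees based on resampling do not say whether search can improve it. We study the minimax recommender regret when each node of an arbitrarily deep, undiscounted tree carries one independent, frozen evaluation error. With entropy or relative entropy, $T$ expansions give regret $T^{-1/2+o(1)}$, uniformly in the depth. This is the rate of a bandit with fresh samples. For Tsallis entropy of index $q$, there is a phase transition: a polynomial rate is achievable when $q<3/2$, and no algorithm achieves one when $q>3/2$. The second range includes the standard sparsemax regulariser. Every continuous, strictly convex regulariser nevertheless allows the regret to vanish, even in two-player games, whereas unregularised search has an error floor.

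## 1 Introduction

Search is used in reinforcement learning (RL) to turn a learned value function into better estimates of values, Q-values and policies. Vucetic et al. (2026) introduced *recommender regret* to measure the quality of these estimates. For every strongly convex regulariser, they bound the regret of Monte Carlo tree search (MCTS) by $\tilde O(\sqrt{K^{3H}/T})$, where $K$ is the number of actions, $H$ the depth and $T$ the budget.

Their bound relies on drawing a fresh sample at each visit to a leaf. Their arcade and sequence-design experiments, like most applications, evaluate nodes with a frozen network instead. Revisiting a node then reveals nothing, and without discounting, errors do not shrink as they are backed up. The only source of improvement is that true values satisfy the Bellman equation and the errors do not.

We ask how much error can be removed in this way. The answer depends sharply on the regulariser.

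| Regulariser | Minimax regret over all depths |
|---|---|
| Entropy, relative entropy | $T^{-1/2+o(1)}$ |
| Tsallis, $1<q<3/2$ | between $T^{-1/(2q)-o(1)}$ and $T^{-(3/2-q)+o(1)}$ |
| Tsallis, $q>3/2$, including sparsemax | tends to $0$, more slowly than every power of $T$ |
| None | bounded away from $0$ |

The contributions are:

- We prove that **entropy-regularised search attains the bandit rate with a frozen evaluator**. The algorithm needs no bound on the depth or the rewards, and knows only a sub-Gaussian constant for the errors.
- We locate a **phase transition at Tsallis index $3/2$**. Entropy and sparsemax are both strongly convex, but their sample complexities are separated superpolynomially.
- We show that **strict convexity removes the error floor**, using a simple averaged backup that also works in games.

## 2 Background and related work

### 2.1 Regularised Markov decision processes

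The nodes of a tree are words $s$ over $K\ge2$ actions, of length at most $H$. The root is $s_0$, and $sa$ is the child of $s$ under action $a$. For a function $X$ on nodes, write $X(s\cdot)=(X(sa))_a$. Rewards $r(s,a)$ are arbitrary real numbers. A regulariser $\Omega$ on the simplex $\Delta_K$ and an inverse temperature $\omega>0$ define (Geist et al., 2019)

$$F(x)=\max_{p\in\Delta_K}\{\langle p,x\rangle-\Omega(p)/\omega\},\qquad V^\star(s)=F\big(r(s,\cdot)+V^\star(s\cdot)\big),$$

with $V^\star=0$ at depth $H$. The map $F$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $F(x+c\mathbf 1)=F(x)+c$. For strictly convex $\Omega$, the maximiser is $\pi(x)=\nabla F(x)$. Rescaling rewards and errors lets us take $\omega=1$.

The Tsallis family is

$$\Omega_q(p)=\frac{\sum_ap_a^q-1}{q(q-1)}\quad(q>1),\qquad \Omega_1(p)=\sum_ap_a\log p_a .$$

For a normaliser $\lambda=\lambda(x)$, the corresponding policies are

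$$\pi_a(x)=[(q-1)(x_a-\lambda)]_+^{1/(q-1)}\quad(q>1),\qquad \pi_a(x)=e^{x_a-\lambda}\quad(q=1).\tag{1}$$

The index $q=2$ gives sparsemax. Relative entropy to a fixed, full-support policy $\pi_{\rm ref}$ reduces to $q=1$ by adding $\log\pi_{\rm ref}(a|s)$ to the rewards.

### 2.2 Prior work on search with noisy evaluations

Regularised MCTS was developed by Xiao et al. (2019) and Dam et al. (2021, 2022). Their guarantees use fresh samples, as do those of Vucetic et al. (2026). Grill et al. (2019), Meunier et al. (2025) and Dam (2026) obtain polynomial rates independent of the number of states, using both a resampling simulator and a discount below one.

That deeper search can amplify evaluation errors is the *lookahead pathology* of Beal (1980), Nau (1982) and Pearl (1983). Nguyen and Ramanujan (2024) exhibit it for MCTS. Additive errors are a standard model in this literature (Luštrek et al., 2005), which mainly analyses particular search rules. Our lower bounds cover all algorithms.

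The closest information-theoretic result is the hidden-path problem of Arias-Castro et al. (2008), which yields the unregularised error floor. We know of no earlier depth-uniform rate for regularised search with frozen errors.

## 3 Recommender regret with a frozen value function

### 3.1 Notions of recommender regret

A **frozen evaluator** returns $V^\star(s)+\xi_s$ at node $s$. The errors are drawn once, are independent, and satisfy $\mathbb E e^{t\xi_s}\le e^{\sigma^2t^2/2}$ for all $t$. Their laws are unknown and may differ between nodes.

A recommender adaptively expands at most $T$ nodes, each being the root or a child of an expanded node. An expansion reveals the evaluation, the incoming reward, and whether the node is terminal. The minimax value regret is

$$\mathcal R_T(\Omega)=\inf_{\text{recommenders}}\ \sup_{H,\ r,\ \text{error laws}}\ \mathbb E\,\big|\hat V_T-V^\star(s_0)\big| .$$

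Constants and $o(1)$ terms may depend on $K$, $\sigma$ and $\Omega$. They never depend on the depth or the rewards.

The usual backup need not converge in this model. Take entropy, a tree with $V^\star\equiv0$, and $\mathcal N(0,\sigma^2)$ errors. Backing up the evaluations at depth $n$ gives $\log(K^{-n}\sum_{|s|=n}e^{\xi_s})$, which tends to $\sigma^2/2$.

### 3.2 Lower bounds on the recommender regret

**Proposition 1 (No regularisation; after Arias-Castro et al., 2008).** If $\Omega=0$, then $\mathcal R_T(\Omega)\ge\sigma/10$ for every $T$.

**Theorem 2 (Lower bounds for Tsallis regularisers).** The following hold even with bounded rewards and known $\mathcal N(0,\sigma^2)$ errors.

1. For $q\ge1$, $\mathcal R_T(\Omega_q)\ge\sigma/(4\sqrt T)$.
2. For $1<q\le2$, $\mathcal R_T(\Omega_q)\ge T^{-1/(2q)-o(1)}$.
3. For $q>3/2$, $\mathcal R_T(\Omega_q)\ge T^{-o(1)}$.

The proofs are in Appendix A. The threshold arises as follows. A shift of size $\epsilon$ is invisible along a path of about $\epsilon^{-2}$ nodes. For $1<q\le2$, raising a borderline unused action by $\epsilon$ raises its parent by about $\epsilon^{q/(q-1)}$. If

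$$\epsilon^{-2}\,\epsilon^{q/(q-1)}\gg\epsilon,\qquad\text{that is, if } q>3/2,$$

a small hidden fraction of side branches can account for the whole shift. Each such branch poses the original problem again, at essentially the same accuracy. Moment matching prevents the recommender from detecting these branches by averaging.

### 3.3 Algorithms for the recommender regret

Let $W(s)$ be $V^\star(s)$ plus the rewards on the path to $s$. Expanding $s$ reveals $Y(s)$, where

$$Y(s)=W(s)+\xi_s,\qquad W(s)=F(W(s\cdot)).\tag{2}$$

At a terminal node $W$ is known exactly. We continue the tree below it, without errors, by setting $W(sa)=W(s)-F(0)$. For upper bounds we may therefore assume that (2) holds on an infinite tree.

The **averaged backup**, a relative of the $\lambda$-return (Sutton, 1988), is

$$U_1(s)=Y(s),\qquad U_k(s)=\tfrac1kY(s)+\tfrac{k-1}kF\big(U_{k-1}(s\cdot)\big).$$

**Theorem 3 (Strict convexity removes the error floor).** Let $\Omega$ be continuous and strictly convex, and let $n=\lfloor\log_KT\rfloor$. The root mean squared error of $U_n(s_0)$ tends to zero, uniformly over instances. If $\Omega$ is strongly convex, it is $O((\log\log T/\log T)^{1/3})$. Both claims also hold in games where known minimising nodes use $-F(-x)$ in place of $F(x)$.

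The proof is in Appendix C.

## 4 Monte Carlo planning at polynomial rates

**Theorem 4 (Polynomial rates below the threshold).** For $1\le q<3/2$, there is a recommender with root mean squared error at most $T^{-(3/2-q)+o(1)}$ on every instance. With Theorem 2, this gives

$$\mathcal R_T(\Omega_1)=T^{-1/2+o(1)}.$$

The algorithm, given in Appendix D, starts from the averaged backup and repeatedly applies two operations.

*Refinement* improves accuracy. It sends a unit flow down the tree under a coarse policy and averages previously unused evaluations along that flow. It then corrects for the suboptimality of the coarse policy. Linearising around a coarse estimate follows Grill et al. (2019), and the correction is a multilevel Monte Carlo estimator (Giles, 2015).

*Boosting* improves confidence. Independent repetitions are unavailable, so it takes a median over different cuts of the tree.

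**Corollary 5 (Q-values and policies).** For $1\le q\le2$, the rates in Theorems 2–4 also hold for the Q-value regret and the norm-based policy regret at the root. Their squares hold for the Bregman policy regret.

*Proof.* For the upper bounds, estimate each child of the root. For strongly convex $\Omega$, the two policy regrets are $O(\|\hat Q-Q^\star\|)$ and $O(\|\hat Q-Q^\star\|^2)$ (Vucetic et al., 2026, Appendix C).

For the lower bounds, place a hard tree under action 1 and give all other actions Q-value zero. The values $v$ of our hard trees tend to zero, and $v\mapsto\pi_1(v,0,\dots,0)$ has positive derivative at zero. A Q-value or policy estimate therefore yields an estimate of $v$ with comparable error. Strong convexity gives the Bregman bound. ∎

**Limitations of the analysis.** The exponents do not match for $1<q<3/2$, and the existence of a polynomial rate at $q=3/2$ is open. Independent, centred errors are an idealisation, although some such assumption is needed because a common offset cannot be detected before the terminal nodes. The $o(1)$ term in Theorem 4 decays slowly. These worst-case results do not conflict with the good performance of Tsallis search on particular tasks.

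## 5 Conclusion

With fresh samples on a fixed tree, all strongly convex regularisers admit the same rate in $T$. With a frozen value function and unbounded depth, they do not. Entropy lets search remove independent errors almost as quickly as resampling would. Tsallis regularisers of index above $3/2$ need superpolynomially many expansions, and without regularisation no budget suffices.

## A Proof of the lower bounds

All errors in this appendix are $\mathcal N(0,\sigma^2)$. We specify fixed rewards and a solution $V$ of the Bellman equation on the infinite tree. To obtain a finite instance, cut the tree at depth $T$ and add $V(s)$ to the reward entering each terminal node $s$. No recommender reaches these nodes.

We use the standard two-point bound. If two priors have root values $0$ and $h$, and their transcripts have total variation distance at most $\tau$, then the worst-case regret is at least $h(1-\tau)/2$.

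### A.1 Proposition 1 and Theorem 2(1)

For $\Omega=0$, take zero rewards. Compare $V\equiv0$ with the function that equals $h$ on a uniformly random path from the root and $0$ elsewhere.

The likelihood ratio of all evaluations above depth $T$ has second moment $\mathbb Ee^{Nh^2/\sigma^2}$, where $N$ counts the common nodes of two independent paths. Here $\mathbb P(N>j)\le2^{-j}$. Choosing $e^{h^2/\sigma^2}=10/9$ makes the second moment at most $5/4$, so $\tau\le1/4$. The regret is at least $3h/8\ge\sigma/10$.

For Theorem 2(1), give every edge reward $-F(0)$, and compare $V\equiv0$ with $V\equiv\sigma/\sqrt T$. The transcripts have KL divergence at most $1/2$, so $\tau\le1/2$. ∎

### A.2 The threshold tree and Theorem 2(2)

Let $q>1$. Give action 1 reward $0$, action 2 reward $-1/(q-1)$, and all other actions reward $-1/(q-1)-2$. When $|V|\le1$, the other actions have probability zero by (1). The Bellman equation becomes

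$$V(s)=V(s1)+\phi\big(V(s2)-V(s1)\big),\tag{3}$$

where

$$\phi(x)=\max_{0\le p\le1}\Big\{px-\frac{p^q+(1-p)^q-1+qp}{q(q-1)}\Big\}.$$

The subtracted term is of order $p^{\min(q,2)}$ on $[0,1]$. Hence $\phi(x)=0$ for $x\le0$, and

$$\phi(x)\asymp x^\rho\ \text{ on }[0,1],\qquad \rho=\max\{2,\ q/(q-1)\}.$$

Constant functions solve (3). We call a subtree with constant value *flat*.

Fix an integer $G$ and a small $\epsilon$. Define $h_1=\epsilon$ and $\phi(h_{g+1})=h_g$, and put $n_g=\lfloor\sigma^2/(4Gh_g^2)\rfloor$. We compare $V\equiv0$ with the following random instance.

Start at $v_1=s_0$. For $g\le G$, follow action 1 from $v_g$ for a uniform number of steps in $\{0,\dots,n_g-1\}$, then take action 2 to reach $v_{g+1}$. Assign value $h_g$ to this segment, excluding $v_{g+1}$. Make the subtree of $v_{G+1}$ flat with value $h_{G+1}$, and assign zero elsewhere. This solves (3).

Given the path, the evaluations outside the last subtree have KL divergence at most $1/8$ from the null, and so total variation distance at most $1/4$. Under the null, the recommender expands $v_{G+1}$ with probability at most $T/\prod_gn_g$. By coupling, $\tau\le1/2$ whenever

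$$T\le\tfrac14\prod_{g\le G}n_g\asymp\epsilon^{-2(1+\rho^{-1}+\dots+\rho^{1-G})}.$$

For $q\le2$, the exponent $2(1+\dots+\rho^{1-G})$ tends to $2q$ as $G\to\infty$. ∎

### A.3 Theorem 2(3)

Now $\rho<3$. We use moment-matched priors, as in Lepski et al. (1999), nested through $G$ generations. Fix $G\ge3$. Below, $\tilde O$ hides powers of $\log(1/\epsilon)$, and *negligible* means $O(\epsilon^C)$ for every $C$.

**Parameters.** Take a large integer $m_0$. Choose $\epsilon$ with $\epsilon/\phi(\epsilon)=m_0$, and put $\Delta=\phi(\epsilon)$. Thus $m_0\asymp\epsilon^{1-\rho}$. Let

$$\alpha=(3-\rho)/4,\qquad k=\lceil\epsilon^{-\alpha}\rceil,\qquad d=\lceil\log(1/\epsilon)\rceil .$$

Set $D_G=1$ and, for $g=G-1,\dots,1$,

$$J_g=d^2D_{g+1},\qquad D_g=2d(1+J_gD_{g+1}).$$

Set $b_0=0$ and, for $g=1,\dots,G$,

$$m_g=2m_{g-1}(D_g^2+1),\qquad b_g=b_{g-1}-2m_{g-1}D_g^2\Delta,\qquad f_g=\frac1{8(D_g+1)}.$$

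For $g<G$, put $n_g=m_gJ_gk$. Then $D_g$ and $J_g$ are $\tilde O(1)$, $|b_g|+m_g\Delta=\tilde O(\epsilon)$, and

$$n_g(m_g\Delta)^2=\tilde O(\epsilon^{3-\rho-\alpha})=\tilde O(\epsilon^{3\alpha}).\tag{4}$$

**Priors on types.** A generation-$g$ tree has a *type* $z\in\{0,\dots,m_g\}$ and root value $b_g+z\Delta$. Let $P_g$ be uniform on the types

$$u_i=2m_{g-1}(D_g^2-i^2),\qquad 0\le i\le D_g .$$

These have values at most $b_{g-1}$, and one of them is type $0$. For $0\le w\le m_{g-1}$, the *active* type $y_g(w)=u_0+m_0+w$ has value $b_{g-1}+w\Delta+\epsilon$.

Put $t=(m_0+w)/(2m_{g-1})\in(0,1]$. The Lagrange weights that extrapolate from the $u_i$ to $y_g(w)$ are

$$\lambda_i(w)=\prod_{j\ne i}\frac{j^2+t}{j^2-i^2}.$$

The numerator is at most $\prod_{j=1}^{D_g}(j^2+1)\le4(D_g!)^2$. The denominator has absolute value $(D_g!)^2$ for $i=0$, and $(D_g-i)!(D_g+i)!/2\ge(D_g!)^2/2$ otherwise. So $|\lambda_i(w)|\le8$, and

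$$P_g^w=P_g+f_g\Big(\delta_{y_g(w)}-\sum_i\lambda_i(w)\delta_{u_i}\Big)$$

is a probability measure. It agrees with $P_g$ on all polynomials of degree at most $D_g$.

**The trees.** Generation-$G$ trees are flat. For $g<G$, a tree of type $z$ is built as follows.

1. Its *spine* consists of the first $n_g$ nodes along action 1, split into $m_g$ blocks of $J_gk$ nodes. In each block, mark a uniformly random set of $J_g$ nodes. Marks are independent of all types.
2. Draw $a\in\{0,1\}^{m_g}$ uniformly subject to $\sum_ia_i=z$, and put $w_i=\sum_{j>i}a_j$.
3. At each spine node, action 2 leads to a generation-$(g+1)$ *side tree*. Side types are independent draws from $P_{g+1}$, with one exception. In a block with $a_i=1$, the marked nodes draw in order from $P_{g+1}^{w_i}$ until the active type appears. If the last mark is reached before this happens, it receives the active type.
4. Spine nodes of block $i$ have value $b_g+w_i\Delta$. If $a_i=1$, add $\Delta$ up to and including the node with the active side tree.
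5. After the spine, action 1 leads to a flat tree of value $b_g$. Actions other than 1 and 2 lead to flat trees of value $0$.

At a node with an active side tree, $V(s2)-V(s1)=\epsilon$ and $V(s)-V(s1)=\Delta$. At every other spine node, $V(s2)\le b_g\le V(s1)=V(s)$. Thus (3) holds.

The *cluster* of a tree consists of the tree itself and, recursively, the clusters of its marked side trees. A *hit* is an expansion inside a generation-$G$ member of the cluster. The *censored data* are the marks of the cluster, together with all evaluations outside its generation-$G$ members. The censored data and the algorithm's randomness determine whether a hit occurs, and determine the output if none does.

**Lemma 6 (The censored data hide the type).** Let $A$ be an event determined by the censored data of a generation-$g$ tree and by independent randomness. Up to negligible additive errors, uniformly in $A$,

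$$\mathbb P_z(A)\le2\,\mathbb P_{z'}(A)\ \text{ for all types } z,z',\qquad \mathbb P_{P_g^w}(A)=\mathbb P_{P_g}(A).$$

*Proof.* Condition on the marks. Unmarked side trees and the fixed flat trees are independent of the type and of the cluster's spines. So only those spines enter the likelihood.

On a generation-$g$ spine, let $\eta_s$ be the evaluation minus $b_g$, and let $h_s=V(s)-b_g$. Up to a factor independent of $z$, the likelihood is

$$\mathcal L(z)=\mathbb E_z\Big[e^{\Phi}\prod_{j\text{ marked}}\mathcal L_j(x_j)\Big],\qquad \Phi=\sigma^{-2}\sum_s\big(h_s\eta_s-h_s^2/2\big).$$

Here $x_j$ and $\mathcal L_j$ are the type and likelihood of side tree $j$. The expectation is over the construction, with the data fixed. In generation $G$, $\mathcal L\equiv1$.

Call the data *typical* if, on each spine of the cluster, all partial sums of $\eta$ have absolute value at most $d\sqrt{n}$, where $n$ is the length of that spine. The cluster contains polynomially many spine nodes. By (4) and Gaussian tails, atypical data have negligible probability under every type. The sequence $h$ is non-increasing and lies in $[0,m_g\Delta]$. On typical data, summation by parts and (4) therefore give $|\Phi|\le\epsilon^\alpha$ for every possible $h$.

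*Claim.* On typical data, $\mathcal L$ is proportional, up to negligible relative error, to a polynomial $p$ of degree at most $D_g$. Moreover $P_g(p)=1$, and $p=1+O(\epsilon^\alpha)$ on all types.

We argue by downward induction on $g$, the case $g=G$ being trivial. Replace each $\mathcal L_j$ by its polynomial $p_j$, and replace $e^\Phi$ by $E(\Phi)=\sum_{i\le d}\Phi^i/i!$. The total relative error is negligible.

Now integrate out the side types. A block with $a_i=0$ contributes $1$. In a block with $a_i=1$, write $f=f_{g+1}$ and $y=y_{g+1}(w_i)$, and number the marks in order. By moment matching, the inactive part of $P_{g+1}^{w_i}$ integrates $p_j$ to $1-fp_j(y)$. The event that mark $t<J_g$ is active therefore has weight

$$fp_t(y)\prod_{j<t}\big(1-fp_j(y)\big).$$

For $t=J_g$, the weight is $p_t(y)\prod_{j<t}(1-fp_j(y))$. In this last weight, replace $p_t(y)$ by $1$. The change is at most $(1-f/2)^{J_g-1}$, which is negligible because $fJ_g\ge d^2/16$.

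The weights in each block now form a probability distribution. Its entries are polynomials in $w_i$ of degree at most $J_gD_{g+1}$. Up to scaling and negligible error, $\mathcal L(z)$ is thus the mean of $E(\Phi)$ when $a$ is drawn as in step 2 and the active positions are drawn independently from these distributions. This mean is $1+O(\epsilon^\alpha)$.

It remains to bound the degree. For $s$ in block $i$,

$$h_s=\Delta\big(w_i+a_i\mathbb 1\{s\text{ is at or before the active position}\}\big).$$

Each monomial of $E(\Phi)$ has degree at most $2d$ in $h$, so it involves at most $2d$ blocks. Its mean given $a$ is a polynomial in $a$ of degree at most $2d+2dJ_gD_{g+1}=D_g$. A product of $e$ distinct coordinates of $a$ has mean $\binom ze/\binom{m_g}e$, which has degree $e$ in $z$. This is the symmetrisation of Minsky and Papert (1969). Normalising the resulting polynomial proves the claim.

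Integrating the claim over typical data gives both statements of the lemma. ∎

**Lemma 7 (Hits are rare).** Run any randomised algorithm on a generation-$g$ tree with type drawn from $P_g$, and let $N$ be its number of expansions. Then

$$\mathbb P(\text{hit})\le\tilde O(k^{-(G-g)})\,\mathbb EN+\text{negligible}.$$

*Proof.* This is immediate for $g=G$. For $g<G$, Lemma 6 bounds the probability by $2\mathbb P_0(\text{hit})$, up to a negligible term.

Under type $0$, the side trees are independent with types drawn from $P_{g+1}$, and the marks on the top spine are independent of the entire run. Each side tree is marked with probability $1/k$, so

$$\mathbb P_0(\text{hit})\le\frac1k\sum_j\mathbb P_0(\text{hit in the cluster of side tree }j).$$

Apply the induction hypothesis to each side tree, treating the rest of the instance as the algorithm's randomness. Summing gives $\tilde O(k^{-(G-g)})\mathbb E_0N$, plus a negligible term. Finally, $\mathbb E_0N\le(D_g+1)\mathbb EN$, because $P_g$ gives type $0$ mass $1/(D_g+1)$. ∎

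**Completing the proof.** Given a large $T$, choose $m_0$ so that $\epsilon\asymp T^{-1/(\alpha(G-2))}$. Use a generation-1 tree with prior $P_1$ or $P_1^0$. By Lemmas 6 and 7, a hit has probability $\tilde O(\epsilon^\alpha)$ under both priors.

Let $R$ be the recommender's worst-case regret. Let $A$ be the event that there is no hit and $\hat V_T>\epsilon/2$. Under $P_1$ the root value is at most $0$, so $\mathbb P(A)\le2R/\epsilon$. Under $P_1^0$ the root value equals $\epsilon$ with probability $f_1$, so

$$\mathbb P(A)\ge f_1-2R/\epsilon-\tilde O(\epsilon^\alpha).$$

By Lemma 6 these two probabilities differ negligibly. Since $1/f_1=\tilde O(1)$, we obtain

$$R\ge f_1\epsilon/8=T^{-1/(\alpha(G-2))-o(1)}.$$

The integer $G$ was arbitrary. ∎

## B Supporting theoretical results

**Lemma 8 (Tsallis backups).** Let $1\le q<2$, and write $b(x)=1-\max_a\pi_a(x)$.

1. We have $x_a\le F(x)$ for all $a$. There is a constant $c_0>0$ such that $x_a\le F(x)-c_0$ for all but at most one $a$.
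2. We have $\pi_a(x)\le e^{x_a-F(x)}$.
3. If $\tau>0$ and $\beta:=4K\|v\|_\infty\tau^{1-q}\le1$, then $\|\pi(x+v)-\pi(x)\|_1\le2\beta(b(x)+\tau)$.

*Proof.* For the first part, test the maximum defining $F$ on a vertex, and on the uniform distribution over the two best actions.

The second part is an equality for $q=1$. For $q>1$ and $\pi_a>0$, (1) gives

$$F(x)-x_a=\frac{\sum_j\pi_j^q}q+\frac1{q(q-1)}-\frac{\pi_a^{q-1}}{q-1}\le\frac{1-\pi_a^{q-1}}{q-1}\le\log\frac1{\pi_a}.$$

For the third part, differentiate (1) along $x+tv$. This gives $\dot\pi_a=\pi_a^{2-q}(v_a-\bar v)$, where $\bar v$ is a weighted mean of $v$. The derivatives sum to zero, so that of the largest coordinate is bounded by those of the others. Hence

$$\|\dot\pi\|_1\le4K\|v\|_\infty b^{2-q}\le\beta(b+\tau).$$

Also $b(x+tv)\le b(x)+\|\pi(x+tv)-\pi(x)\|_1$. Grönwall's inequality gives the bound $(e^\beta-1)(b(x)+\tau)$, and $e^\beta-1\le2\beta$. ∎

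**Lemma 9 (Exponential domination).** Let $\Omega$ be continuous and strictly convex. There is a function $\Lambda:(0,\infty)\to[0,\log K]$, tending to $0$ at infinity, with the following property. For all $x$ and $\theta>0$, there are weights $\nu_a\ge0$ with $\sum_a\nu_a\le e^{\Lambda(\theta)}$ such that

$$e^{\pm\theta(F(x+v)-F(x))}\le\sum_a\nu_ae^{\pm\theta v_a}\qquad\text{for all }v .$$

The same holds for $x\mapsto-F(-x)$. If $\Omega$ is strongly convex, one may take $\Lambda(\theta)\le C/\theta$.

*Proof.* The weights $\nu_a=1$ always work, which gives the bound $\log K$. Next let $\pi=\pi(x)$ and $\nu=\pi+\beta\mathbf 1$, with $\beta>0$. The inequality with the minus sign follows from $F(x+v)-F(x)\ge\langle\pi,v\rangle$ and Jensen's inequality.

For the plus sign, put $p=\pi(x+v)$. Then $F(x+v)-F(x)=\langle p,v\rangle-g(p)$, where $g(p)=F(x)-\langle p,x\rangle+\Omega(p)$. Since $g\ge0$ and $g(\pi)=0$,

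$$g(p)\ge\Psi(p,\pi):=\Omega(p)+\Omega(\pi)-2\Omega\big(\tfrac{p+\pi}2\big).$$

The Gibbs variational inequality gives

$$\theta\langle p,v\rangle-\log\sum_a\nu_ae^{\theta v_a}\le\sum_ap_a\log\frac{p_a}{\nu_a}\le\sum_a\frac{(p_a-\nu_a)^2}{\nu_a}-K\beta\le\frac{\|p-\pi\|_2^2}\beta .$$

So the weights $e^c\nu$ work, where $c=\max_{p,p'}\{\|p-p'\|_2^2/\beta-\theta\Psi(p,p')\}\ge0$. The logarithm of their total mass is at most $K\beta+c$.

The function $\Psi$ is continuous and positive off the diagonal. By compactness, $c\to0$ as $\theta\to\infty$ for each fixed $\beta$, so we may take $\Lambda\to0$. If $\Psi\ge c_1\|p-p'\|_2^2$, then $\beta=1/(c_1\theta)$ gives $c=0$. Replacing $(x,v)$ by $(-x,-v)$ handles minimising nodes. ∎

## C Proof of Theorem 3

We prove a version that reads only every $M$-th level, as Appendix D requires. Starting from a node $o$, designate the first $n$ levels at or below $o$ whose depth is divisible by $M$. Let $k(s)$ count the designated levels at or below $s$. On a designated level, set

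$$U(s)=\tfrac1{k(s)}Y(s)+\big(1-\tfrac1{k(s)}\big)F(U(s\cdot)).$$

On other levels, set $U(s)=F(U(s\cdot))$. This takes at most $K^{nM}$ expansions.

Fix $t>0$ and a sign, and let $\psi(s)=\log\mathbb E\exp\{\pm tk(s)(U(s)-W(s))\}$. On a designated level, with $k=k(s)$,

$$k\,(U(s)-W(s))=\xi_s+(k-1)\big[F(U(s\cdot))-F(W(s\cdot))\big].$$

The two terms are independent. Apply Lemma 9 at the deterministic point $x=W(s\cdot)$ to get

$$\psi(s)\le\sigma^2t^2/2+\Lambda((k-1)t)+\max_a\psi(sa),$$

where the last two terms are absent if $k=1$. On other levels, $\psi(s)\le\Lambda(kt)+\max_a\psi(sa)$. Summing over levels and applying Markov's inequality yields

$$\mathbb P\big(|U(o)-W(o)|>h\big)\le2\exp\Big(-nth+\frac{n\sigma^2t^2}2+M\sum_{k=1}^n\Lambda(kt)\Big).\tag{5}$$

For $M=1$, the root mean squared error is therefore

$$O\Big(t+\frac{1+\sum_{k\le n}\Lambda(kt)}{nt}\Big).$$

Letting $n\to\infty$ and then $t\to0$ proves convergence. In the strongly convex case the sum is $O(t^{-1}\log n)$, and we take $t=(\log n/n)^{1/3}$. ∎

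## D Proof of Theorem 4

Fix $1\le q<3/2$ and an integer $M$. The *colour* of a node is its depth modulo $M$. Colours let us reserve independent evaluations for later stages.

An *estimator* is a family $(X(s))_s$. Each $X(s)$ is computed from evaluations in the subtree of $s$ and from private random bits, independent across $s$. We regard $X$ as defined everywhere, but compute it only where needed. We say that $X$:

- has *cost* $c$ if computing $X(s)$ always takes at most $c$ expansions;
- has *range* $D$ if $X(s)$ uses only its *window*, which consists of $s$ and its descendants fewer than $D$ levels below it;
- is *$(h,\ell)$-accurate* if $\mathbb P(|X(s)-W(s)|>h)\le e^{-\ell}$ for every node and instance.

### D.1 Refinement

**Lemma 10.** For $0\le j\le J$, let $X_j$ be $(h_j,\ell)$-accurate, with cost $c_j$ and range at most $D$, where $h_0\ge\dots\ge h_J$. Suppose $X_0$ does not use colour $i$. For $h>0$, put

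$$N=\lceil18\sigma^2\ell/h^2\rceil,\qquad n=(N+1)M,\qquad \kappa=16Kh_0n^{q-1}(\log N+M+1),$$

and $N_j=\lceil72J^2\ell(\kappa h_{j-1}/h)^2\rceil$ for $1\le j\le J$. Assume $K\kappa\le1$ and $\kappa h_J\le h/3$.

Then there is an $\big(h,\ \ell-O(M+\log((J+1)N))\big)$-accurate estimator with range $D+n$ and cost

$$O\Big(NK^Mc_0+\sum_{j=1}^JN_j(c_j+c_{j-1})\Big).$$

The only additional colour it uses is $i$.

*Proof.* **The flow.** Fix the target node $o$, and let $\hat\pi_s=\pi(X_0(s\cdot))$. We use a directed version of the divisible sandpile (Levine and Peres, 2009). Start with $\mathrm{in}(o)=1$ and set

$$\mu(s)=\min\{\mathrm{in}(s),1/N\}\,\mathbb 1\{s\text{ has colour }i\},$$

$$\mathrm{out}(s)=\mathrm{in}(s)-\mu(s),\qquad \mathrm{in}(sa)=\mathrm{out}(s)\,\hat\pi_s(a).$$

Let $I=\{s:\mathrm{out}(s)>0\}$. Call $o$ and the colour-$i$ nodes of $I$ *anchors*. Each colour-$i$ anchor absorbs mass $1/N$, so there are at most $N+1$ anchors. Every node of $I$ is fewer than $M$ levels below an anchor. Thus $|I|\le(N+1)K^M$, paths in $I$ have at most $n$ nodes, and $\sum_s\mu(s)=1$.

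Put $b_s=1-\max_a\hat\pi_s(a)$ and $\kappa_s=16Kh_0n^{q-1}(b_s+1/n)$. Lemma 8(3), with $\tau=1/n$, gives

$$\|\pi(x)-\hat\pi_s\|_1\le\kappa_s\qquad\text{whenever }\|x-X_0(s\cdot)\|_\infty\le2h_0.\tag{6}$$

On a path from $o$ in $I$, the last anchor has inflow at least $1/N$. This inflow is at most the product of $1-b_s$ over the preceding nodes. Hence $\sum b_s\le\log N+M$ and $\sum\kappa_s\le\kappa$ along the path. Decomposing the flow into paths gives

$$\sum_{s\in I}\mathrm{out}(s)\,\kappa_s\le\kappa.\tag{7}$$

**The estimator.** Let $G_s(x)=F(x)-\langle\hat\pi_s,x\rangle+\Omega(\hat\pi_s)$. Then $G_s(X_0(s\cdot))=0$, and $G_s$ is $\kappa_s$-Lipschitz on the ball in (6). Summing the Bellman equation against the flow gives the exact identity

$$W(o)=\sum_s\mu(s)W(s)+\sum_{s\in I}\mathrm{out}(s)\big[G_s(W(s\cdot))-\Omega(\hat\pi_s)\big].\tag{8}$$

For $1\le j\le J$, define

$$\Gamma_j=\sum_{s\in I}\mathrm{out}(s)\big[G_s(X_j(s\cdot))-G_s(X_{j-1}(s\cdot))\big].$$

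Let $\hat\Gamma_j$ be its importance-sampling estimate from $N_j$ independent nodes, drawn with probabilities proportional to $\mathrm{out}(s)\kappa_s$. The output is

$$\sum_s\mu(s)Y(s)-\sum_{s\in I}\mathrm{out}(s)\,\Omega(\hat\pi_s)+\sum_{j=1}^J\hat\Gamma_j .$$

It has the stated cost and range.

**Accuracy of the inputs.** The set $I$ depends on the errors, so we cover it by a deterministic set. Let

$$\bar\pi_s(a)=\sup\{\pi_a(x):\|x-W(s\cdot)\|_\infty\le h_0\}.$$

Let $\nu(s)$ be the probability of reaching $s$ from $o$ under the policy proportional to $\bar\pi$. Consider the nodes fewer than $n$ levels below $o$ with $\nu\ge1/(eN)$. Let $S$ contain these nodes and their descendants at most $M$ levels below them. Then $|S|\le eNnK^{M+1}$.

Except with probability $(J+1)|S|e^{-\ell}$, every $X_j$ has error at most $h_j$ throughout $S$. On this event, all children of nodes in $I$ lie in $S$, by induction over anchors. Indeed, suppose that the children of the strict ancestors of an anchor $s$ lie in $S$. At each such ancestor $u$, we have $\hat\pi_u\le\bar\pi_u$, and (6) gives $\sum_a\bar\pi_u(a)\le1+K\kappa_u$. Therefore

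$$1/N\le\mathrm{in}(s)\le e^{K\kappa}\nu(s)\le e\,\nu(s),$$

so the next $M$ levels below $s$ lie in $S$.

**The error.** On this event, comparison with (8) leaves three terms.

- The remainder $\sum_s\mathrm{out}(s)[G_s(W(s\cdot))-G_s(X_J(s\cdot))]$ has absolute value at most $\kappa h_J\le h/3$, by (7).
- Each sample in $\hat\Gamma_j$ has absolute value at most $2\kappa h_{j-1}$. Conditionally on the inputs, Hoeffding's inequality gives $|\hat\Gamma_j-\Gamma_j|\le h/(3J)$, except with probability $2e^{-\ell}$.
- The weights $\mu$ are independent of the colour-$i$ errors, and $\sum_s\mu(s)^2\le1/N$. Hence, unconditionally, $|\sum_s\mu(s)\xi_s|\le h/3$ except with probability $2e^{-\ell}$.

A union bound completes the proof. ∎

### D.2 Boosting

**Lemma 11.** Fix $C$, and let $\ell$ be large with $M\le\sqrt\ell$. Suppose $X$ is $(h,\ell^{2/3})$-accurate with cost $c$ and range $D$, where $1/h\le\ell^C$ and $D\le\ell^C$. Then there is a $(2h,\ell)$-accurate estimator with cost $c\,e^{O(\sqrt\ell\log\ell)}$ and range $O(\ell D)$. The only additional colour it uses is $0$.

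*Proof.* **The estimator.** Put $B=2\sigma\sqrt\ell$ and $k=\lceil\ell\rceil$, and measure levels from the target node $o$. Let $Z(s)$ be the plain $F$-backup of $Y$ from the first colour-0 level at or below $s$. Then

$$\mathbb P(|Z(s)-W(s)|>B)\le2K^Me^{-2\ell}.$$

Let $\tilde X(s)$ be $X(s)$ clipped to $[Z(s)-B,Z(s)+B]$. Call $s$ *light* if $Z(s)<Z(o)-7B$.

Explore to level $(2k+1)D$, stopping at light nodes. For $1\le j\le2k+1$, cut $j$ consists of the explored nodes at level $jD$ and the light nodes above that level where exploration stopped. Back up $\tilde X$ from each cut using $F$, and output the median of the results.

**Cost.** Let $S$ consist of $o$ and the nodes of level at most $(2k+1)D$ whose parent has $W\ge W(o)-9B$. This set is deterministic. By Lemma 8(1), a path in $S$ departs from a fixed choice of best child only $O(B)$ times. Hence $|S|\le e^{O(\sqrt\ell\log\ell)}$. The algorithm aborts, with an arbitrary output, if it explores more nodes than this bound allows.

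**Two likely events.** Call $s$ *bad* if $|X(s)-W(s)|>h$. Consider the events:

- $|Z-W|\le B$ throughout $S$;
- $S$ does not contain $k$ bad nodes with pairwise disjoint windows.

Estimates with disjoint windows are independent. So the probability that either event fails is at most

$$2|S|K^Me^{-2\ell}+\big(|S|e^{-\ell^{2/3}}\big)^k\le e^{-\ell}.$$

Assume that both hold. Exploration then stays inside $S$, where $|\tilde X-W|\le\min\{|X-W|,2B\}$. The light stopping nodes have $W(s)\le W(o)-5B$. Their subtrees are disjoint, so fewer than $k$ of them are bad.

Windows at different levels $jD$ are also disjoint. Thus more than half of the cuts have no bad node at their last level. Fix such a cut.

**The error.** If its bad inputs are replaced by their true values, the backup has error at most $h$. Now move these inputs linearly back to their actual values. Throughout, all inputs and backups stay within $2B$ of $W$.

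The derivative of the root backup with respect to an input $s$ is the product of the policy probabilities on the path to $s$. The bounds of Lemma 8(2) telescope along this path. For a light node, the product is therefore at most

$$\exp\{W(s)-W(o)+4B\}\le e^{-B}.$$

The bad inputs thus change the backup by at most $2kBe^{-B}\le h$. More than half of the backups have error at most $2h$, and so does their median. ∎

### D.3 Combining the two operations

Let $\epsilon$ be small, and put $L=\log^{3/2}(1/\epsilon)$ and $M=\lceil\log^2L\rceil$. Each application of Lemma 10 uses a new non-zero colour. There will be $O(\log L)$ applications, so enough colours are available.

**A basic step.** Fix $\zeta\in(q-\frac12,1)$, which is possible because $q<3/2$. Apply Lemma 10 with $J=0$ and $h=h_0^{1/\zeta}$. If $M\le\ell$, then

$$\kappa h_0/h=O\big(\ell^2h^{2\zeta+1-2q}\log(1/h)\big).$$

The exponent of $h$ is positive. Hence there is a constant $a\ge1$ such that both hypotheses of the lemma hold whenever $\ell$ is large and $h_0\le\ell^{-a}$. The step multiplies the cost by $K^Mh^{-O(1)}$, adds $h^{-O(1)}$ to the range, and reduces $\ell$ by $O(M+\log(1/h))$.

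**Stage 1: high confidence.** Let $\ell_0=L^{(3/4)^{i_0}}$, where the constant integer $i_0$ is large enough that $\ell_0^{3a+4}\le\sqrt L$. The regulariser $\Omega_q$ is strongly convex. Use (5) with

$$h=\ell_0^{-a},\qquad t=h/\sigma^2,\qquad n=\lceil\ell_0^{3a+2}\rceil.$$

This gives an $(\ell_0^{-a},\ell_0)$-accurate estimator that uses only colour 0. Its cost is at most $K^{\sqrt L}$, and its range is polynomial in $\ell_0$.

Suppose we have an $(\ell^{-a},\ell)$-accurate estimator of polynomial range, with $\ell\ge\ell_0$. Put $\ell'=\ell^{4/3}$. A bounded number of basic steps reaches accuracy $\ell'^{-a}/2$ with confidence parameter at least $\ell/2\ge\ell'^{2/3}$. Lemma 11 then gives an $(\ell'^{-a},\ell')$-accurate estimator of polynomial range.

After $i_0$ such rounds, we have an $(L^{-a},L)$-accurate estimator of cost $e^{O(\sqrt L\log L)}=\epsilon^{-o(1)}$.

**Stage 2: polynomial cost.** A further $O(\log L)$ basic steps reach any prescribed accuracy $h\in[\epsilon,L^{-a}]$. The logarithms of the successive inverse accuracies grow geometrically. So the cost is $h^{-O(1)}\epsilon^{-o(1)}$, and the confidence parameter falls by $O(M\log L+\log(1/\epsilon))=o(L)$.

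**Stage 3: the exponent.** Put $\theta=2(q-1)<1$, fix $\lambda>2/(1-\theta)$, and let $p(l)=\lceil\theta l\rceil+2$. Choose $l_0$ such that

$$2l+\lambda p(l)\le\lambda l\qquad\text{for all }l>l_0.\tag{9}$$

In particular, $p(l)<l$ for these $l$. Fix an integer $m>l_0$, and put $R=\epsilon^{-1/m}$. We construct estimators $X_l$ of accuracy $R^{-l}$ and cost $c_l$, for $1\le l\le m$.

For $l\le l_0$, use Stage 2 with accuracy $R^{-l_0}$. Then $c_l\le R^C\epsilon^{-o(1)}$, where $C$ does not depend on $m$.

For $l>l_0$, apply Lemma 10 to $X_{p(l)},\dots,X_{l-1}$, with target accuracy $R^{-l}$. Here

$$\kappa\le R^{-p(l)+\theta l}\epsilon^{-o(1)}\le R^{-2}\epsilon^{-o(1)},$$

so both hypotheses hold. The correction between $X_{j-1}$ and $X_j$ needs at most $R^{2(l-j)}$ samples. Therefore

$$c_l\le\epsilon^{-o(1)}\Big(R^{2l}c_{p(l)}+\sum_{j<l}R^{2(l-j)}c_j\Big).$$

By (9) and $\lambda>2$, induction gives $c_l\le R^{\lambda l+C}\epsilon^{-o(1)}$. The total loss of confidence is again $o(L)$. Thus $X_m$ is $(\epsilon,L/2)$-accurate, with cost at most $\epsilon^{-\lambda-C/m-o(1)}$.

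Finally, clip $X_m(s_0)$ to $[Y(s_0)-1/\epsilon,\ Y(s_0)+1/\epsilon]$. The error is always at most $|\xi_{s_0}|+1/\epsilon$. It exceeds $\epsilon$ with probability smaller than every power of $\epsilon$, so the mean squared error is at most $2\epsilon^2$.

By taking $\lambda$ close to $2/(1-\theta)=2/(3-2q)$ and then $m$ large, the cost exponent can be made arbitrarily close to $2/(3-2q)$. This proves Theorem 4. ∎
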